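# A Short Proof of the Error Bound for Ensemble Adaptive Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive directed information (ADI) measures interactions whose strength varies in time. Oselio, Sadeghian, Savarese and Hero estimate it with a growing ensemble of filters and state a bound on the mean squared error (MSE) for piecewise constant signals. We prove this bound, with its original constants, by following the weight of one filter across one constant segment. No regret theorem is needed. The original statement omits some hypotheses and is false without them, so we make them explicit and show by example that none can be deleted.

**Index Terms:** adaptive directed information, fixed shares, growing ensembles, mean squared error

## 1. Introduction

Directed information quantifies the influence of one time series on another. When this influence changes, its instantaneous estimates must be smoothed, and the best amount of smoothing is rarely known. Oselio et al. [1] therefore combine many filters with data-dependent weights. Their main theorem bounds the MSE of the combination.

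Their proof imports the tracking regret theorem of Shalizi et al. [2]. That theorem is proved by placing a prior on all sequences of experts, showing by induction that the algorithm emulates exponential weighting of those sequences, and applying a regret bound from [4]. Two further propositions in [1] then convert regret into MSE. The conversion contains two errors: a cross term has the wrong sign, and the final estimate of a harmonic sum by $m\ln(T/e)$ fails already for $m=1$.

We replace this chain with a single inequality, which telescopes on each constant segment. Its left side is affine in the observation, so the noise disappears on taking expectations. At the last step of a segment we may substitute the true signal for the observation. This avoids any separate treatment of the jump, and leaves enough room to recover the constant $\ln(T/e)$.

Sec. 2 reviews earlier work, and Sec. 3 defines the estimator and states the theorem. Sec. 4 examines the hypotheses, Sec. 5 concludes, and Appendix A contains the proof.

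## 2. Related Work

Fixed shares is due to Herbster and Warmuth [3], and the growing version used here is from [2]. Analysis on one interval at a time was developed by Hazan and Seshadhri [6]. Cesa-Bianchi et al. [5] and Adamskiy et al. [7] treat interval and tracking bounds for fixed shares together. Our one-step inequality is essentially Lemma 1 of [5], a consequence of Hoeffding's lemma [10], and the telescoping of log-weights also appears in [5]. We prove both steps in full.

The closest statistical arguments are those of Raj et al. [8] and Baby et al. [9]. Both aggregate restarted averages and deduce error rates from a quoted interval regret bound, and the cancellation of the noise is explicit in [8]. They use other weighting schemes and do not give the inequality of [1].

What we add is the direct argument for this estimator, the choice of target at the last step, and the recovery of the stated constant. We know of no earlier correct proof of the inequality.

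## 3. ADI and Ensemble Estimation

### 3.1. Definitions

For two time series $X$ and $Y$, let $i_t=\mathrm I(X_{1:t};Y_t\mid Y_{1:t-1})$ be the instantaneous directed information, and let $\hat i_t$ be an estimate of it. We use only that $(i_t)$ is a deterministic sequence.

Fix a finite set $G$ of base filters and an integer $\tau\ge1$. A fresh copy of each base filter is started at times $1,\tau+1,2\tau+1,\dots$, so $n_t=|G|\lceil t/\tau\rceil$ filters are present at time $t$. Filter $j$ outputs

$$y_{j,t}=\sum_{s\le t}g_j(s,t)\,\hat i_s ,$$

where the coefficients are deterministic and nonnegative, with sum at most one. The filter $\mathrm{unif}$ averages the observations since its start. The filter $\exp(\alpha)$ obeys $y_t=\alpha\hat i_t+(1-\alpha)y_{t-1}$. With weights normalized to sum to one, the ensemble estimate is

$$A_t=\overline{\mathrm{ADI}}(t)=\sum_{j=1}^{n_t}w_{j,t}\,y_{j,t}. \tag{1}$$

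### 3.2. Expanding Fixed Shares

Initially $w_{j,1}=1/n_1$. Fix $\gamma>0$ and $0<\beta<1$. For a target $x$, define

$$v_{j,t}(x)=\frac{w_{j,t}\,e^{-\gamma(y_{j,t}-x)^2}}{Z_t(x)},\qquad Z_t(x)=\sum_{l=1}^{n_t} w_{l,t}\,e^{-\gamma(y_{l,t}-x)^2}. \tag{2}$$

The outputs at time $t$ are scored against a target $x_t$, and the new weights are

$$w_{j,t+1}=(1-\beta)\,v_{j,t}(x_t)+\frac{\beta}{n_{t+1}}, \tag{3}$$

with $v_{j,t}=0$ for filters started at time $t+1$.

The target is ambiguous in [1]. The scored output is not defined there, and $i_t$ denotes the true value in the main text but the noisy value in the appendix. In the protocol of [2], outputs are scored against the next observation, so $x_t=\hat i_{t+1}$. The update as printed in [1] gives $x_t=i_t$ or $x_t=i_{t+1}$, depending on the indexing. We cover all three at once. The remaining choice, $x_t=\hat i_t$, is treated in Sec. 4.3.

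**Theorem 3.1.** *Let $\hat i_t=i_t+\epsilon_t$, where the $\epsilon_t$ are independent with mean $0$ and variance $\sigma_t^2$, and put $\sigma_*^2=\max_{t\le T}\sigma_t^2$. Let $i_t$ be piecewise constant with transition points $1=t_1<\dots<t_m\le T$, counted as in [1]. Assume that*

- **(A1)** *$\hat i_t\in[0,1]$ for all $t$;*
- **(A2)** *$\mathrm{unif}\in G$, and each $t_k$ is a start time, as is automatic when $\tau=1$;*
- **(A3)** *the target rule is $x_t=\hat i_{t+1}$, $x_t=i_{t+1}$ or $x_t=i_t$;*
- **(A4)** *$\beta\le1/3$ or $T>2\tau$.*

*Then*

$$\mathbb E\sum_{t=1}^T(A_t-i_t)^2\le\frac m\gamma\ln n_T-\frac1\gamma\ln\!\big[\beta^m(1-\beta)^{T-m}\big]+\frac\gamma8T+m\sigma_*^2\ln\frac Te. \tag{4}$$

*Without (A4), the bound holds after adding $e\sigma_*^2$ to its right side.*

Inequality (4) is the bound stated in [1]. Conditions (A1) and (A2) are tacit there, because the quoted regret theorem needs losses in $[0,1]$ and a comparator drawn from the ensemble. Condition (A4) excludes only very short runs with a large share; the experiments in [1] use $\beta=0.01$. Appendix A proves the theorem.

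## 4. Role of the Assumptions

Each example below violates just one assumption. By *coin flips* we mean independent $\hat i_t$ uniform on $\{0,1\}$, so that $m=1$, $i_t=1/2$ and $\sigma_*^2=1/4$. In Secs. 4.2 and 4.3 we take $\gamma=1/8$, $\beta=1/T$ and $T$ large, so the right side of (4) is $T/64+O(\ln T)$.

### 4.1. Bounded Observations

Take $G=\{\mathrm{unif}\}$, $\tau=T$, $m=1$, $\beta=1/3$ and constant variance $\sigma^2$. The estimator is the running mean, with total error $\sigma^2\sum_{r\le T}1/r\ge\sigma^2\ln T$. This violates (4) when $\sigma$ is large.

### 4.2. Available Filters

With $G=\{\exp(1)\}$ and coin flips, the total error is $T/4$, so (4) fails.

Next take $G=\{\mathrm{unif}\}$, no noise, and $T=3\tau$ with $\tau$ even. Let $i_t$ jump from $0$ to $1$ just after time $5\tau/2$. Every output up to time $T$ is at most $1/2$. The total error is therefore at least $\tau/8=T/24$, and (4) fails again. Remark A.1 gives a valid bound for arbitrary transition points.

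### 4.3. Choice of Target

Let $x_t=\hat i_t$, as in the cross-term calculation of [1]. Take $G=\{\mathrm{unif},\exp(1)\}$, $\tau=1$ and coin flips. The copies of $\exp(1)$ have zero loss, so by (2) and (3) their total weight is always at least $1/2$.

Given the past, $A_t$ is thus an affine function of $\hat i_t$ with slope at least $1/2$. Its conditional variance is at least $1/16$, so the total error is at least $T/16$ and (4) fails. Remark A.2 supplies the missing term.

### 4.4. Short Runs

Take $T=\gamma=1$, $G=\{\mathrm{unif}\}$, $\beta=0.9$ and one coin flip. The right side of (4) is $\ln(10/9)+1/8-1/4<0$.

## 5. Conclusion

The MSE bound for ensemble ADI follows from the weight of a single running mean on each segment. That weight starts at no less than $\beta/n_T$ and never exceeds one, which limits how far the ensemble can fall behind the running mean. The argument also shows that, in practice, a filter should be scored against an observation it has not yet used.

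## Appendix A. Proof of Theorem 3.1

**One step.** For $x\in[0,1]$, put $\rho(x)=\max(x,1-x)^4\le1$. By (A1), the losses $(y_{l,t}-x)^2$ lie in $[0,\sqrt{\rho(x)}\,]$.

Regard $\ln Z_t(x)$ as a function of $\gamma$, with the weights held fixed. At $\gamma=0$ it vanishes and has slope $-\sum_lw_{l,t}(y_{l,t}-x)^2\le-(A_t-x)^2$, by convexity. Its second derivative is a variance of the losses, hence at most $\rho(x)/4$. Therefore

$$\ln Z_t(x)\le-\gamma(A_t-x)^2+\gamma^2\rho(x)/8.$$

Taking logarithms in (2) gives, for every filter $j$ and every $x\in[0,1]$,

$$(A_t-x)^2-(y_{j,t}-x)^2\le\frac1\gamma\ln\frac{v_{j,t}(x)}{w_{j,t}}+\frac\gamma8\rho(x). \tag{5}$$

**One segment.** Let $\{a,\dots,b\}$ be a segment, of length $L$, on which $i_t=\theta$. Let $j$ be the copy of $\mathrm{unif}$ started at time $a$. Then $w_{j,a}\ge\pi$, where $\pi=1/n_1$ for the first segment and $\pi=\beta/n_T$ for the others. By independence,

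$$\sum_{t=a}^b\mathbb E(y_{j,t}-\theta)^2\le\sigma_*^2\sum_{r=1}^L\frac1r\le\sigma_*^2\ln(eL).$$

Apply (5) with $x=x_t$ for $t<b$, and with $x=\theta$ for $t=b$. By (A3), each such $x$ has mean $\theta$ and is independent of $(A_t,y_{j,t})$, which depends only on $\hat i_1,\dots,\hat i_t$. The left side of (5) is affine in $x$, so its expectation is unchanged when $x$ is replaced by $\theta$.

On the right side, $v_{j,t}(x_t)\le w_{j,t+1}/(1-\beta)$ by (3), and $v_{j,b}(\theta)\le1$. The logarithms telescope, and we obtain

$$\sum_{t=a}^b\mathbb E(A_t-\theta)^2\le\frac1\gamma\ln\frac1{\pi(1-\beta)^{L-1}}+\frac\gamma8\big(L-1+\rho(\theta)\big)+\sigma_*^2\ln(eL). \tag{6}$$

**Summation.** The inequality $\ln z\le z/e$, at $z=e^2L/T$, gives $\ln(eL)\le\ln(T/e)+eL/T$. Let $\theta_*$ be the value of $i_t$ at a time when $\sigma_t^2=\sigma_*^2$, and let $B$ be the right side of (4). Summing (6) over the $m$ segments yields

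$$\mathbb E\sum_{t=1}^T(A_t-i_t)^2\le B+e\sigma_*^2-\Big[\frac1\gamma\ln\frac{n_T}{\beta n_1}+\frac\gamma8\big(1-\rho(\theta_*)\big)\Big].$$

The bracket is nonnegative, which proves the last assertion of the theorem.

Under (A4) we have $n_T/(\beta n_1)\ge3$. Put $s=\theta_*(1-\theta_*)\le1/4$. Since $\hat i_t^{\,2}\le\hat i_t$, we have $\sigma_*^2\le s$. Also

$$\rho(\theta_*)\le\theta_*^4+(1-\theta_*)^4=1-4s+2s^2\le1-\tfrac72s.$$

By the arithmetic–geometric mean inequality, the bracket is at least

$$s\Big(\frac{4\ln3}\gamma+\frac{7\gamma}{16}\Big)\ge s\sqrt{7\ln3}\ge e\sigma_*^2,$$

because $7\ln3>7.6>e^2$. This proves (4). $\blacksquare$

The next two remarks are not needed for the theorem. They give corrected bounds in two cases where (4) is false.

**Remark A.1 (arbitrary transition points).** Suppose $\mathrm{unif}\in G$ but the $t_k$ need not be start times. In each segment after the first, at most $\tau-1$ steps pass before a new filter starts, and each has squared error at most one. Apply (6) to the rest of the segment, if any. The right side of (6) is nonnegative and increasing in $L$, so (4) holds with $(m-1)(\tau-1)$ added.

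**Remark A.2 (the target $x_t=\hat i_t$).** Here $w_{l,t}$ depends only on observations before time $t$. Let $c_t=\sum_lw_{l,t}\,g_l(t,t)$ be the weight that $A_t$ places on $\hat i_t$. Replacing $x_t$ by $\theta$ increases the expected left side of (5) by

$$2\,\mathbb E[\epsilon_t(A_t-y_{j,t})]\le2\sigma_t^2\,\mathbb Ec_t.$$

The rest of the proof is unchanged, so (4) holds with $2\sum_{t\le T}\sigma_t^2\,\mathbb Ec_t$ added.
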